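\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\In{\mathrm{In}}
\def\mm{\mathsf{m}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Random routing achieves optimal packing in large loss networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A loss network with $N$ nodes and finitely many classes of customers is considered. Each customer is sent to a node chosen uniformly among those that have room for it, and is rejected only if there is none. Arrivals are Poisson with rates proportional to $N$, and service times are exponential. There are finitely many node types, each with an arbitrary finite monotone packing constraint.

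It is proved that, as $N\to\infty$, the stationary number of customers per node converges to the largest value allowed by the offered loads and the constraints. In particular, rejection probabilities vanish whenever the load can be packed, which proves a conjecture of Stolyar. For loads in the interior of the capacity region, the invariant distribution converges to the Dirac mass at an Erlang distribution, which answers a question of Tibi. From any initial state, a nearly optimal number of customers is reached within a time polynomial in $N$, with probability tending to one.
\end{abstract}

\maketitle

\section{Introduction}

A large loss network may remain congested for a very long time although a much better regime is available. This was observed by Gibbens, Hunt and Kelly~\cite{GHK} for alternative routing, and by Antunes \emph{et al.}~\cite{AFRT} for mobile customers of different sizes. See \cite{Tibi}, \cite{Puh} and \cite{MR} for later work on these models. Rerouting and coexistence of classes are thus two known causes of metastability. The present paper deals with a model in which both occur, and in which rerouting is unlimited and free: a customer goes to a node chosen uniformly among those where it fits.

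For one class of customers and a subcritical load, Tibi~\cite[Section 4.4]{Tibi} shows by a relative entropy argument that the invariant distribution converges to a Dirac mass. Her paper ends with the question of several classes. She proposes as the right condition that the load be interior to the convex hull of the node states, and observes that the limiting trajectories can nevertheless enter the blocking region. Stolyar~\cite{Sto17} studies the same rule, under the name GRAND-F, for heterogeneous nodes and general packing constraints. At subcritical loads, he proves existence, uniqueness and \emph{local} stability of an equilibrium without rejection, and conjectures that stationary rejection probabilities vanish. This is still described as unproved in \cite[Section 1.2]{Sto24}. The optimality results of Stolyar and Zhong~\cite{SZ15,SZ21} concern infinitely many nodes, with a large reserve of empty ones always open to arrivals.

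The purpose of this paper is to prove the conjecture, and Tibi's criterion with it. The result extends to all loads: random routing asymptotically carries as many customers as any policy can.

The difficulty is that a badly packed node may have to lose several customers before it can improve, while its vacancies are refilled within a time of order $1/N$. Such changes are invisible to the mean field limit, including its averaged form on the boundary~\cite{HK}. Their rates depend on the numbers of vacancies. These can be of any order between $1$ and $N$, fluctuate by as much as their mean, and are not reversible.

The proof replaces relative entropy by a linear function, whose slopes are the exponents in $N$ of the populations. Exchanges that are balanced up to $N^{o(1)}$ leave such a function exactly unchanged. This idea comes from reaction network theory: see the polyhedral barriers of Craciun~\cite{Cra}, the affine barriers of \cite{OAI}, and their stochastic versions \cite{CC,PDZ}. The treatment of rare passages through bottlenecks is in the spirit of Freidlin and Wentzell~\cite{FW}. No result of these works is used. What has to be added here is the choice of slopes for the rejected load, and the control of the vacancies.

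Section~\ref{sec:model} states the results. Section~\ref{sec:typ} lists properties of typical paths. Section~\ref{sec:lin} shows that a path contradicting the theorem contains an interval on which a suitable linear function increases. Sections~\ref{sec:fast} and~\ref{sec:energy} prove that this interval cannot be short, and Section~\ref{sec:slow} that it cannot be long.

\section{The open model, main results}\label{sec:model}

There are $K$ classes of customers and finitely many types of nodes. The possible states of a node of type $p$ form a finite nonempty set $\X^p\subset\N^K$, which is monotone: $0\le u\le n\in\X^p$ implies $u\in\X^p$. Each unit vector $f_k$ belongs to some $\X^p$. The proportion of type $p$ among the $N$ nodes converges to $\phi_p>0$. The model of \cite{Tibi} is the case of one type, with a single linear capacity constraint.

Let $\X$ be the disjoint union of the $\X^p$. Write $|n|=\sum_kn_k$ and $D=\max_{n\in\X}|n|$. Let $\A(u)$ be the set of classes \emph{available} in state $u$, that is, such that $u+f_k$ is a state of the same type. For $k\in\A(u)$, the \emph{edge} $(u,k)$ joins $u$ to its \emph{top} $u+f_k$.

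Class $k$ customers arrive as a Poisson process of rate $\lambda_kN$, and have exponential service times of rate $\mu_k$, with $\lambda_k,\mu_k>0$. All these are independent. Set $\rho_k=\lambda_k/\mu_k$. Let $X_n$ be the number of nodes in state $n$, and
\[
H_k=\sum_{u:\,k\in\A(u)}X_u,\qquad a_k=\frac{\lambda_kN}{H_k\vee1},\qquad G_k=N\rho_k-\sum_nn_kX_n .
\]
Arrivals along $(u,k)$ occur at rate $a_kX_u$, and departures at rate $\mu_k(u_k+1)X_{u+f_k}$. Class $k$ is rejected when $H_k=0$. The process $Y^N=X/N$ has a unique invariant distribution $\pi^N$. Denote by $P_k^N$ the stationary rejection probability of class $k$.

Write $\bar n(y)=\sum_nny_n$, and define the capacity region and the optimal value by
\[
\C=\sum_p\phi_p\,\mathrm{conv}(\X^p),\qquad m^*=\max\{|m|:\ m\in\C,\ m\le\rho\}.
\]
The Erlang distributions are $\nu_\theta(n)=\phi_pe^{\theta\cdot n}/(n!\,Z_p(\theta))$ for $n\in\X^p$, where $n!=\prod_kn_k!$ and $Z_p(\theta)=\sum_{n\in\X^p}e^{\theta\cdot n}/n!$. The map $\theta\mapsto\bar n(\nu_\theta)$ is the gradient of the strictly convex function $\sum_p\phi_p\log Z_p$. It is classically a homeomorphism from $\R^K$ onto the interior of $\C$ (compare \cite[Section 4.2]{Tibi}).

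\begin{thm}\label{thm:main}
(i) For every $\rho$, under $\pi^N$, $|\bar n(Y^N)|$ converges to $m^*$ in probability, and
\[
\lim_{N\to\infty}\sum_k\rho_kP_k^N=|\rho|-m^*.
\]
In particular all rejection probabilities tend to zero if and only if $\rho\in\C$.

(ii) If $\rho$ is interior to $\C$, then $\pi^N$ converges to the Dirac mass at the unique $\nu_\theta$ such that $\bar n(\nu_\theta)=\rho$.
\end{thm}

This follows from a bound on the time spent in congested states. Fix $\varepsilon>0$, and let $\B$ be the set of $y$ such that $|\bar n(y)|\le m^*-\varepsilon$. If $\rho$ is interior to $\C$, add to $\B$ all $y$ such that $\min_ny_n\le N^{-\varepsilon}$.

\begin{thm}\label{thm:time}
For $N$ large and any initial state, with probability at least $1-1/N$, the time spent by $Y^N$ in $\B$ during $[0,N^{D+2}]$ is at most $N^{D+1}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:time} gives $\pi^N(\B)\le2/N$. The stationary number of class $k$ customers is dominated by a Poisson variable with mean $N\rho_k$. Hence $\bar n(Y^N)\le\rho+o(1)$ and $|\bar n(Y^N)|\le m^*+o(1)$ in probability; this holds for any routing policy. Since $\mathbb EG_k=N\rho_kP_k^N$, (i) follows.

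For (ii), take $\varepsilon=1/4$. Rejections only occur in $\B$, so $\mathbb EG_k=O(1)$ and $\mathbb E|G_k|=O(\sqrt N)$. Let $j_e^+$ and $j_e^-$ be the arrival and departure rates along edge $e$. The function $\sum_n\log(X_n!\,n!^{X_n})$ has drift $O(N\log N)$ everywhere. Outside $\B$ its drift is
\[
-\sum_e(j_e^+-j_e^-)\log\frac{j_e^+}{j_e^-}+\sum_k\mu_kG_k\log\frac{a_k}{\mu_k}+O(N^{1/4}).
\]
The stationary mean of the drift is zero, so the sum over $e$ has mean $O(\sqrt N\log N)$ outside $\B$. There the $j_e^\pm$ are at least of order $N^{3/4}$. Thus $j_e^+/j_e^-\to1$ in probability, which gives $Y^N-\nu_{\theta^N}\to0$ with $\theta^N_k=\log(a_k/\mu_k)$. As $\bar n(Y^N)\to\rho$, it follows that $\theta^N\to\theta$.
\end{proof}

\begin{remark}
The following informal example is not used later. Let $\X$ consist of the states below $(6,0)$, $(0,6)$ or $(2,2)$. The load $\rho=(5/2,5/2)$ is interior to $\C$. If all nodes are in state $(2,2)$, one customer in five is rejected. A node can only improve by losing two customers within a time of order $1/N$, so that nothing changes on the mean field time scale. No attempt is made to optimize the exponent $D+1$ above.
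\end{remark}

\section{Typical paths, orders of magnitude}\label{sec:typ}

The process is uniformized at rate $1/\delta=c_0N$, with $c_0N$ at least twice the total event rate. From now on we work with the resulting discrete chain. Each step lasts $\delta$, integrals are the corresponding sums, and each $H_k$ changes by at most one per step. The increment of a process $\Phi$ over an interval $J$ is written $\Phi[J]$, and over one step $\Delta\Phi$. Set $L=\log^2N$. The letter $c$ denotes positive constants.

If $I_k$ counts rejections, then
\begin{equation}\label{eq:G}
G_k[J]=B_k[J]+I_k[J]-\mu_k\int_JG_k ,
\end{equation}
where the martingale $B_k$ is the compensated number of departures minus arrival attempts of class $k$. Set $G_k^+=G_k+2L\sqrt N$. For a set $S$ of classes, $B_S=\sum_{k\in S}B_k$, and similarly for $a_S$.

A \emph{sojourn} is a maximal stay of a node in one state. It is \emph{opened by $k$} if it begins with a class $k$ departure, and \emph{filled by $j$} if it ends with a class $j$ arrival.

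\begin{lemma}\label{lem:typ}
For $N$ large and any initial state, with probability at least $1-N^{-3}$, the following holds for all times and intervals $J$ in $[L,3N^{D+2}]$.
\begin{enumerate}
\item[(T1)] $|B_k[J]|\le L\sqrt{N|J|}$, $G_k^+\ge L\sqrt N$, and $G_k^+(t)\ge cG_k^+(t')$ for $0\le t-t'\le1$.
\item[(T2)] The number of jumps in $J$ along a given edge in a given direction, and its compensator, are each at most twice the other plus $L$. No node has more than $L$ departures in a unit of time. Over a sojourn in $u$, $\int a_k\le L$ for $k\in\A(u)$.
\item[(T3)] At least $cH_j(t)-L$ of the sojourns in progress at time $t$ are filled by $j$.
\item[(T4)] Among the sojourns in $u$ opened by $k$ during $J$:
\begin{enumerate}
\item[(a)] for $S\subset\A(u)$, at least $c\int_JX_{u+f_k}\,a_S/a_{\A(u)}-L^2$ are filled by a class of $S$;
\item[(b)] for $b\le1$, at most $O(b\int_JX_{u+f_k}+L)$ are filled by $j$ at a time when $a_j\le ba_k$;
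\item[(c)] for $b,\sigma>0$, at most $O(\sigma\int_JX_{u+f_k}(a_j\wedge b)+L)$ begin when $a_j\le b$, last at most $\sigma$, and are filled by $j$.
\end{enumerate}
\item[(T5)] For $S\neq\emptyset$ and $z\ge1$, the set of $t\in J$ such that $B_S[t',t]\le z$ for all earlier $t'\in J$ has measure $O(Lz\sqrt{|J|/N})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The usual exponential supermartingales give the following fact.
\begin{quote}
$(*)$ Except with probability $2e^{-L/2}$, a sum of adapted increments in $[0,1]$ and its compensator are each at most twice the other plus $L$.
\end{quote}
This fact and Azuma's inequality are applied to polynomially many processes, with $b,\sigma,z$ restricted to powers of $2$.

By \eqref{eq:G}, $G_k(t)$ is at least $(1-\mu_k\delta)^{(t-t')/\delta}G_k(t')$ plus a discounted martingale sum, which is at most $L\sqrt N/2$ in absolute value. This gives (T1). Property (T2) follows from $(*)$ and from exponential tail bounds for a single node. For (T3), each of the next $\lfloor H_j(t)/4\rfloor$ steps fills one of the sojourns in question by class $j$ with probability at least $c$.

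For (T4a), group the sojourns according to the dyadic order $b$ of $a_S/a_{\A(u)}$ at their beginning. Watch each one for $\lceil h/2\rceil$ steps, where $h$ is the initial value of $\min_{j\in\A(u)}H_j$. The rates $a_j$, $j\in\A(u)$, vary by at most a factor $2$ during the watch. Let $\Sigma$ be the sum, over the group, of the number of watched steps survived divided by $h$. Watched endings have compensator $O(\Sigma)$, and a sojourn that survives its watch contributes at least $1/2$ to $\Sigma$. So the group has size $O(\Sigma+L)$. Fillings by $S$ have compensator at least $cb\Sigma$. Summing over the groups gives (a).

In (b), the compensator is at most $b$ times that of the fillings by $k$. In (c), either $\sigma a_j\ge c$ at the beginning, and the sojourn is simply counted, or $a_j$ at most doubles within time $\sigma$, and the compensator of its filling is $O(\sigma a_j)$.

For (T5), let $R$ be $B_S$ minus its running minimum in $J$. Let $\varphi$ be $C^1$ and vanish on $\R_-$, with $\varphi''=1/(z+2)$ on $[0,z+2]$ and $\varphi''=0$ beyond. The steps of $B_S$ are centered, bounded by $2$, and below $-1/2$ with probability at least $c$. So $\varphi(R)$ has nonnegative drift, which is at least $c/z$ per step when $R\le z$. Its final value and its martingale part are $O(L\sqrt{N|J|})$, and (T5) follows.
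\end{proof}

\subsection*{Conventions}
By concentration of the uniformizing clock, it suffices to prove the following. For $N$ large, the chain spends more than $N^{D+1}/2$ in $\B$ during $[L,2N^{D+2}]$ with probability at most $N^{-2}$. Suppose this fails for infinitely many $N$. Lemma~\ref{lem:pass} below, whose proof only uses the present section, gives countably many further events of probability at least $1-N^{-3}$. We can thus choose, for infinitely many $N$, one path that spends that much time in $\B$ and satisfies Lemma~\ref{lem:typ}, each further event holding for $N$ large. The rest of the paper derives a contradiction from these deterministic paths.

To avoid extracting subsequences, all limits and inequalities are understood along a free ultrafilter on these $N$. Times, intervals and levels may depend on $N$. \emph{Fixed} means independent of $N$; the numbers $\alpha,\beta,\eta,\kappa$ are always fixed. The \emph{exponent} of $a\ge0$ is $\langle a\rangle=\lim\log a/\log N$. We write
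\[
a\lesssim b,\quad a\ll b,\quad a\approx b\qquad\text{for}\qquad\langle a\rangle\le\langle b\rangle,\quad\langle a\rangle<\langle b\rangle,\quad\langle a\rangle=\langle b\rangle .
\]
Thus $\ll$ means smaller by a power of $N$. A bound proved for every choice of a time, an interval or a level holds uniformly, since it holds for the worst choice.

\section{Linear Lyapunov functions}\label{sec:lin}

\subsection{Choosing the slopes}\label{sub:descent}
Call the $X_n$ and $G_k^+$ the \emph{variables}. On $[L,2N^{D+2}]$ consider
\[
\Phi=\sum_nr_nX_n+\sum_k\gamma_kG_k^+,\qquad\Theta(t)=\Phi(t)+N^{1/2-D}\int_L^t\mathbf 1_{\B},\qquad d=\max\Theta-\Theta .
\]
The fixed slopes $r_n,\gamma_k$ start at $1$ and will be lowered. A family of variables with sum $v$ is \emph{light at scale $\alpha$} if $\min_t(d+v)\ll N^\alpha$. If the slopes of a family are lowered by fixed positive amounts, the new deficit $d'$ satisfies
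\begin{equation}\label{eq:def}
d+v=O\big(d'+\min_t(d+v)\big),\qquad d'=O(d+v).
\end{equation}

The scale $\alpha$ decreases from $1$ to $1/2$. States are successively \emph{frozen} and then keep their slope, while unfrozen states have slope $\alpha$. Two classes $k,j$ are linked if $u+f_k$ and $u+f_j$ are both frozen for some $u$. The connected components are the \emph{clusters}. We try to maintain the constraints
\begin{equation}\label{eq:con}
\begin{aligned}
\gamma_k-\gamma_j&=r_{u+f_k}-r_{u+f_j}&&\text{if $u+f_k$ and $u+f_j$ are frozen},\\
\gamma_k&\le1-r_u&&\text{if $u$ is frozen and $k\in\A(u)$.}
\end{aligned}
\end{equation}
A \emph{round} at scale $\alpha$ builds a light family in three steps.
\begin{enumerate}
\item Take a maximal light family of unfrozen states, and freeze the other states.
\item Let $\gamma'$ be the largest solution of \eqref{eq:con} below $\gamma$. Add to the family the $G_k^+$ such that $\gamma'_k<\gamma_k$. If $\gamma'$ does not exist, or if the family would cease to be light, there is a \emph{conflict}. In that case $\gamma$ is never changed again, and steps (2) and (3) are omitted from then on.
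\item Consider in turn each cluster that has $\min\gamma'=\alpha$ and contains no stuck class. Add its variables $G_k^+$ if the family remains light; the cluster then \emph{moves}. Otherwise the cluster and its classes are \emph{stuck at $\alpha$}.
\end{enumerate}
Then $\gamma$ is replaced by $\gamma'$. The scale now decreases, and the slopes of the unfrozen states and moving clusters decrease at the same speed. The next round takes place when these variables cease to be light, or when $\alpha$ reaches $\min\gamma$ on another cluster without a stuck class.

By \eqref{eq:def}, the exponent of $\min(d+v)$ can only decrease with $\alpha$. So the scale of the next round is well defined and strictly smaller. Each round after the first freezes a state, or makes a cluster stuck, or sets one in motion. There are therefore finitely many rounds. No round is performed at $1/2$.

From now on $r$ and $\gamma$ are the final slopes, and $\Gamma(\alpha)$ is the value of $\gamma$ on reaching scale $\alpha$. The function $\Gamma$ is nondecreasing and right-continuous, and $\Gamma(1/2)=\gamma$. The \emph{clusters of scale $\alpha$} are those defined by the states with $r_n>\alpha$. Let $X_\circ$ be the number of nodes in unfrozen states.

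\begin{prop}\label{prop:J}
There exist $J^*=[t_0^*,t_1^*]$ and $\mm=L^4(\sqrt N+X_\circ(t_1^*))\approx\sqrt N$ such that $\Theta[J^*]\ge\mm$, the oscillation of $\Theta$ on $J^*$ is at most $2\mm$, and the following holds throughout $J^*$.
\begin{enumerate}
\item[(i)] $X_n\approx N^{r_n}$ if $n$ is frozen, and $X_n\lesssim\sqrt N$ otherwise.
\item[(ii)] If $\gamma_k<\Gamma_k(\alpha)$, then $G_k^+\ll N^\alpha$.
\item[(iii)] The sum of the $G_k^+$ over a cluster stuck at $\alpha$ is $\gtrsim N^\alpha$. The same holds over $\{k:\gamma_k'<\gamma_k\}$ if there is a conflict at $\alpha$ and $\gamma'$ exists.
\item[(iv)] Let $A$ be a cluster of scale $\alpha$, with no conflict above $\alpha$. Then $\min_A\Gamma(\alpha)\le\alpha$, or $A$ contains a cluster stuck at some $\alpha'>\alpha$, on which $\min\Gamma(\alpha)\le\alpha'$.
\item[(v)] Assume in addition that no class of $A$ is available in a state with $r_n>\alpha$. Then for some $\alpha'\ge\alpha$, $G_k^+\lesssim N^{\alpha'}$ on $A$, and $A$ contains a cluster of scale $\alpha'$ on which $\min\Gamma(\alpha)=\alpha'$.
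\end{enumerate}
\end{prop}

\begin{proof}
Consider a time at which the final deficit is $\lesssim\sqrt N$, and let $\alpha>1/2$. By finitely many applications of \eqref{eq:def}, the deficit at scale $\alpha$ and all variables being lowered at that scale are $\ll N^\alpha$ at this time. This gives (ii) and the upper bounds in (i). Variables refused in a round at scale $\alpha$ have sum $\gtrsim N^\alpha$ at this time, since otherwise they could have been added. This gives the lower bounds in (i) and (iii).

Time $L$ is not such a time, because its initial deficit is $\gtrsim N^{3/2}$. Take for $t_1^*$ a maximum point of the final $\Theta$, and for $t_0^*$ the last earlier time with deficit at least $\mm$.

Property (iv) is enforced by step (3). Property (v) holds with $\alpha'=\alpha$ at the start, and for moving clusters by (ii). It persists while a cluster is unchanged. When clusters merge in step (2), each one is lowered by a constant, and at least one is not lowered. Those that are lowered have $G_k^+\ll N^\alpha$. So (v) is inherited from the unlowered cluster with the largest $\alpha'$.
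\end{proof}

\subsection{Balanced vectors}
A \emph{frame of resolution $\alpha\in[0,1/2]$} on $J\subset J^*$ is a fixed vector $r\ge\alpha$ such that, throughout $J$, $X_n\approx N^{r_n}$ if $r_n>\alpha$, and $X_n\lesssim N^\alpha$ otherwise. States with $r_n>\alpha$ are again called frozen, and $\Phi$ and $X_\circ$ refer to the frame under consideration. All frames agree above $1/2$ with that of $J^*$. Put $q_k=\langle\max_JG_k^+\rangle$. A class is \emph{loose} if it is available in some frozen state, and \emph{tight} otherwise.

Let $\beta\in[1-\alpha,1]$. An edge $(u,k)$ is \emph{big} if $r_{u+f_k}>\beta$, and \emph{small} otherwise. A fixed $w\in[0,1]^K$ is \emph{$\beta$-balanced} if:
\begin{enumerate}
\item[(B1)] $w\le\Gamma(\beta)$, $H_k\approx N^{1-w_k}$ for $k$ loose, and $w_k\ge1-\alpha$ for $k$ tight;
\item[(B2)] for each $u$, the numbers $r_{u+f_k}-w_k$ have a common value over the big edges $(u,k)$, equal to $r_u$ if $u$ is frozen, and at most $\alpha$ otherwise;
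\item[(B3)] $w_k\ge\gamma_k$ whenever $q_k>\beta$.
\end{enumerate}
One should think of $N^{w_k}$ as the typical order of $a_k$. For $\beta>1/2$, call $w$ \emph{strictly} $\beta$-balanced if (B2) and (B3) also hold when the cases $r_{u+f_k}=\beta$ and $q_k=\beta$ are included. Call $\beta$ \emph{critical} if there is no such vector. A critical $\beta$ remains critical for a frame of lower resolution on a subinterval with the same $q$, since the conditions only become stronger.

\begin{lemma}\label{lem:bal}
The set of $\beta$ admitting a balanced vector is an interval $[\beta_0,1]$, and each such $\beta$ admits a largest one. There is no conflict above $\beta_0$. If $\beta_0>1-\alpha$, then $\beta_0$ is critical, and so it equals some $r_n$ or $q_k$.
\end{lemma}

\begin{proof}
The value $1$ is admissible, and a $\beta$-balanced vector is strictly $\beta'$-balanced for $\beta'>\beta$. The interval is closed because $\Gamma$ is right-continuous. Balanced vectors form a compact set, stable under maxima.

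Let $w$ be strictly $\beta$-balanced. It solves \eqref{eq:con} for the states with $r_n\ge\beta$. Hence $\gamma'$ exists at scale $\beta$, and $w\le\gamma'$. By Proposition~\ref{prop:J}(iii), a conflict at $\beta$ would give a $k$ with $q_k\ge\beta$ and $w_k<\gamma_k$, which is excluded. So there is no conflict at or above $\beta$.

If moreover $\beta>1-\alpha$, put $w'=w\wedge\Gamma(\beta-\eta)$ with $\eta$ small. It solves the equalities in \eqref{eq:con}, and differs from $w$ only on moving clusters. There $w>w'\ge\beta-\eta>1-\alpha$, so that the classes are tight and $r_{u+f_k}-w_k'\le\alpha$. Thus $w'$ is $(\beta-\eta)$-balanced, and $\beta>\beta_0$.
\end{proof}

\section{Fast time scales, vacancies}\label{sec:fast}

In this section $\beta\in[1/2,1)$, $T=N^{1-\beta}$, and the following is assumed.
\begin{quote}
(H) The interval $J_0=[t_0,t_1]\subset J^*$ has length $\tau\approx N^{1-2\beta}$ and carries a frame of resolution $1-\beta$. A $\beta$-balanced vector exists, and $w$ is the largest one. The number of arrivals along small edges in $J_0$ is $\lesssim T$.
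\end{quote}
Note that $N^\beta\tau\approx\sqrt{N\tau}\approx T$. Departures along small edges also number $\lesssim T$.

\subsection{Nominal values}
Let $h_k=N^{1-w_k}$, and define the \emph{level} of class $k$ as $\ell_k=(H_k\vee1)/h_k$. Then $a_k=\lambda_kN^{w_k}/\ell_k$. Loose classes have $\ell_k\approx1$ and $h_k\gg T$. Tight ones have $H_k\lesssim T$ and $h_k\le T$.

Let $w(u)=\max_{k\in\A(u)}w_k$, with $\max\emptyset=0$. Define $\tilde r_u=r_u$ if $u$ is frozen. Otherwise let $\tilde r_u$ be the common value in (B2) if some edge $(u,k)$ is big, and $\tilde r_u=(1-\beta)\wedge(\beta-w(u))$ if none is. Always $\tilde r_u\le r_u$. Put
\[
Q_{uk}=N^{\tilde r_u+w_k}.
\]
On a big edge, $Q_{uk}$ is the order of the departure rate.

Let $F_{kj}$ be the maximum of $Q_{uk}\wedge Q_{uj}$ over the $u$ where both edges are big. For a nonempty set $S$ of classes, put
\[
F(S)=N^\beta\vee\max_{k\in S,\,j\notin S}F_{kj},\qquad h(S)=\max_{k\in S}h_k,\qquad G(S)=\max_{k\in S}N^{q_k}.
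\]
Let $g_k=N^\alpha$ if $k$ is stuck at some $\alpha>\beta$, and $g_k=0$ otherwise; let $g(S)=\max_Sg_k$. ``Cluster'' now means cluster of some scale at least $\beta$. Two clusters are nested or disjoint, and every $S$ is a union of clusters of scale $\langle F(S)\rangle$. A set is tight if all its classes are.

\begin{lemma}\label{lem:w}
(i) $h(S)(F(S)\vee g(S))\ge N$, and $g(S)\lesssim F(S)+\sum_{k\in S}G_k^+$.

(ii) If a tight cluster $A$ satisfies $G(A)\ge F(A)$ or $F(A)=N^\beta$, then it contains a cluster $A'$ with $h(A')(F(A')\vee G(A))\le N$.

(iii) If $w_k<\gamma_k$, the cluster $C$ of scale $\beta$ containing $k$ has a loose class. Every nonempty tight $S\subset C$ satisfies $h(S)F(S)\gg N$ and $G(S)\le N^\beta\ll F(S)$.
\end{lemma}

\begin{proof}
The first part of (i) is Proposition~\ref{prop:J}(iv) at scale $\langle F(S)\rangle$. For the second, a cluster stuck at $\alpha$ that meets $S$ is either contained in $S$, or forces $F(S)\ge N^\alpha$.

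The difference $w-\Gamma(\alpha)$ is constant on clusters of scale $\alpha\ge\beta$. It vanishes on a tight cluster of scale $\alpha=\beta$, by maximality of $w$. It also vanishes if some class of the cluster has $q_k\ge\alpha$ and $q_k>\beta$, since then $w_k\ge\gamma_k=\Gamma_k(\alpha)$. So (ii) is Proposition~\ref{prop:J}(v) at scale $\langle F(A)\rangle$. In (iii), $w<\Gamma(\beta)$ on $C$. Hence $C$ is not tight, $q\le\beta$ and $g=0$ on $C$, and the inequality in (i) is strict by a power of $N$.
\end{proof}

A tight cluster $A$ is \emph{free at level $x$} if $xh(A)F(A)\ll N$. Informally, at that level the noise dominates its exchanges with other classes. Let $x\ll1$. By (ii), if a tight set $W$ contains no cluster free at level $x$, then for every nonempty $S\subset W$
\begin{equation}\label{eq:tied}
xh(S)F(S)\gtrsim N\qquad\text{and}\qquad N^\beta+G(S)\ll F(S).
\end{equation}

\subsection{A maximum principle}
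Vacancies tend to flow from classes at a high level to classes at a low level. To express this, let $\kappa>0$ be smaller than half of every nonzero $|w_k-w_j|$. Put $\kappa'=\kappa(K+3)^{-K}/4$, and consider levels $z$ and $\bar z=zN^\kappa$. There are two settings.
\begin{enumerate}
\item[(low)] $W$ is a tight set, $zh_k\gg1$ on $W$, and $\bar z\ll1$.
\item[(high)] $W=\{k:h_k\le h\}$ with $h\ll T$, and $z\gg1$. Time is restricted to an interval on which $\ell_k\le z$ outside $W$.
\end{enumerate}
A set $S\subset W$ is \emph{separated} at a given time if, for some $x$ with $z\le x$ and $xN^{3\kappa'}\le\bar z$, one has $\ell\le x$ on $S$ and $\ell\ge xN^{3\kappa'}$ on $W\setminus S$.

A sojourn filled by a tight class is \emph{irregular} unless it is opened by a departure along a big edge and filled along a big edge. By (H), the number of irregular sojourns beginning in $J_0$ is $\lesssim T$. Let $\In_S$ count the rejections of classes in $S$, and the beginnings of irregular sojourns that will be filled by a class of $S$. For a given $J\subset J_0$, put $\Lambda_k=\int_J1/\ell_k$ and $\Lambda(S)=\max_S\Lambda_k$.

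\begin{lemma}\label{lem:Z}
There are processes $Z_k$, $k\in W$, with $(cH_k-O(L))_+\le Z_k\le H_k$, and processes $\zeta_S=O(L^3)$, with the following properties for nonempty $S\subset W$.

In the low setting, on each step at the end of which $S$ is separated,
\[
\Delta(Z_S-B_S+\zeta_S)\ge\big(N^{-o(1)}F(S)-N^{o(1)}(N^\beta+G(S))\big)\delta+\Delta\In_S-\Delta\Pi .
\]
Here $Z_S=\sum_SZ_k$, the process $\Pi$ is nondecreasing, and for $J\subset J_0$
\begin{equation}\label{eq:Pi}
\Pi[J]\lesssim1+\Pi_0+\bar z\sum_{k\in W,\ i\notin W\,\mathrm{tight}}F_{ki}\Lambda_i,\qquad\Pi_0=T\wedge\Big(\bar z\sum_{(u,i)\,\mathrm{small}}Q_{ui}\Lambda_i\Big).
\end{equation}
In the high setting, on each step at the end of which $W\setminus S$ is separated,
\[
\Delta(Z_S-B_S+\zeta_S)\le-N^{-o(1)}(F(S)\vee g(S))\delta+\Delta\In_S .
\]
\end{lemma}

\begin{proof}
\emph{Definition.} $Z_k$ is the number of sojourns currently \emph{charged} to $k$. The rule may use the future, since the path is given. Consider a sojourn in $u$ opened along a big edge by $k\in W$. If it is filled by $k$, or ends with a departure, it is charged to $k$ throughout. If it is filled by $j\ne k$, a \emph{release time} is sought within the sojourn in two cases.
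\begin{enumerate}
\item[(R1)] The edge $(u,j)$ is big, $w_j\le w_k$, and either $j\in W$, or $j$ is loose and the setting is low. Take the first time when $\ell_j\le N^{\kappa'}\ell_k$.
\item[(R2)] The setting is low, and either $(u,j)$ is small, or $j\notin W$ is tight with $w_j\le w_k$. Take the first time when $\ell_k>\bar z$.
\end{enumerate}
The sojourn is charged to $k$ strictly before its release time. If it has no release time, it is never charged to $k$. In addition, every sojourn filled by $j\in W$ is charged to $j$: from its release time if it has one under (R1), and throughout otherwise.

Clearly $Z_j\le H_j$. A sojourn filled by $j$ but not yet charged to $j$ has an opener $k$ with $H_k<N^{-\kappa'}(H_j\vee1)$. So the lower bound on $Z_j$ follows from (T3).

\emph{Correctors.} Suppose a process $R$ satisfies $R[J]\le\int_Jf+b$ on all intervals. Then $\zeta(t)=\max_{t'\le t}(R[t',t]-\int_{t'}^tf)$ lies in $[0,b]$, and $\Delta R\le f\delta+\Delta\zeta$. Lower bounds are treated alike. So each count below may be replaced, step by step, by the rate given in (T2) or (T4). The process $\zeta_S$ collects these corrections.

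\emph{Low setting.} Let $S$ be separated. No release lowers $Z_S$. Each accepted arrival of a class of $S$ removes one unit from $Z_S$. Count one unit for each departure of such a class. By \eqref{eq:G}, these two terms together equal $\Delta B_S$, plus the rejections, minus $\sum_S\mu_kG_k\delta$. The irregular sojourns supply the rest of $\In_S$. The remaining terms are:
\begin{enumerate}
\item[(1)] losses for departures along small edges, and for charged sojourns ending with a departure, at total rate $\lesssim N^\beta+T\lesssim N^\beta$;
\item[(2)] losses for sojourns under (R2) with no release time;
\item[(3)] losses for other sojourns with no release time, opened in $S$ and filled outside $S$ along big edges;
\item[(4)] gains for all sojourns opened outside $S$ and filled in $S$ along big edges.
\end{enumerate}
Put the losses (2) in $\Pi$. Such a sojourn has $\ell_k\le\bar z$ throughout, so it lasts $\lesssim\bar zN^{-w_k}$. By (T4c), the number of those filled by $i$ is $\lesssim1+\bar zQ_{ui}\Lambda_i$. If $(u,i)$ is big, then $Q_{ui}\le F_{ki}$. If it is small, the number is also $\lesssim T$. This agrees with \eqref{eq:Pi}.

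To compare (3) and (4), fix a state $u$ with big edges both in and outside $S$. Let $k\in S$ and $j\notin S$ have the largest $Q$ among these edges on each side. Use (T4b) under (R1), and the opening rate when the filler has the larger $w$. Then (3) has rate
\begin{equation}\label{eq:bad}
\lesssim Q_{uk}\wedge N^{-\kappa'}Q_{uj}.
\end{equation}
Let $i\in\A(u)$ maximize $Q_{ui}/\ell_i$, so that $a_i\ge c\,a_{\A(u)}$. Suppose that $(u,i)$ is big, and that $i\in S$ or $\ell_i\ge xN^{3\kappa'}$. By (T4a), (4) has rate
\begin{equation}\label{eq:good}
\gtrsim Q_{uj}\wedge N^{3\kappa'}Q_{uk}.
\end{equation}
This exceeds \eqref{eq:bad} by a power of $N$, and is at least $Q_{uk}\wedge Q_{uj}$.

Otherwise $(u,i)$ is small, or $i\notin W$ is tight with $\ell_i\le\bar z$. Whenever this happens and $\ell_k\le\bar z$, add $N^{o(1)}Q_{uk}\delta$ to $\Pi$. By the choice of $i$, $Q_{uk}\le\bar zQ_{ui}/\ell_i$. If $(u,i)$ is big, it follows that $Q_{uk}\le\bar zF_{ki}/\ell_i$. If it is small, the total added is also $\lesssim T$, by (T4a) and (H). So \eqref{eq:Pi} still holds. Summing over $u$ gives the first inequality.

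\emph{High setting.} Now no release raises $Z_S$, and no class of $S$ is rejected. Exchange the roles of $S$ and its complement in the choice of $k$ and $j$. Besides departures in $S$ and $\In_S$, the only gains come from sojourns with no release time, opened outside $S$ and filled in $S$ along big edges. Their rate obeys \eqref{eq:bad}. Every sojourn opened in $S$ along a big edge, and filled outside $S$ or along a small edge, is an immediate loss. By (T4a) their rate obeys \eqref{eq:good}, with no exceptional case. Finally, Lemma~\ref{lem:w}(i) accounts for $g(S)$, and gives $F(S)\vee g(S)\gg N^\beta\gtrsim L\sqrt N$.
\end{proof}

The noise is next absorbed in a bounded term.

\begin{lemma}\label{lem:noise}
Let $g'_k\ge0$, and put $F'(S)=F(S)\vee\max_Sg'_k$. Assume $zh(S)F'(S)\gg N$ for all nonempty $S\subset W$. Then there are processes $\xi_k$ with $|\xi_k|\ll zh_k$, such that each $B_S-\xi_S$ is Lipschitz with constant $\ll F'(S)$, where $\xi_S=\sum_S\xi_k$.
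\end{lemma}

\begin{proof}
For $f$ supported on $W$, let $\|f\|$ be the maximum of the $F_{kj}$ with $f_k\ne f_j$ and of the $g_k'\vee N^\beta$ with $f_k\neq0$. Then $\|\mathbf 1_S\|=F'(S)$ and $\|f+f'\|\le\|f\|\vee\|f'\|$. Order $W$ by increasing $h_k$. Let $S_k$ minimize $F'$ among the sets with last element $k$. If $k$ is the last point of the support of $f$, then $F'(S_k)\le F'(\{f=f_k\})\le\|f\|$. By successive subtractions, each $\mathbf 1_S$ is a bounded combination of those $\mathbf 1_{S_k}$ for which $F'(S_k)\le F'(S)$.

By (T1), $|B_{S_k}[J]|\le N^{-\eta}(F'(S_k)|J|+zh_k)$ for some $\eta>0$. So $B_{S_k}$ is within $N^{-\eta}zh_k$ of its largest minorant with Lipschitz constant $N^{-\eta}F'(S_k)$. Let $\xi_{S_k}$ be the difference, and solve this triangular system for the $\xi_k$.
\end{proof}

It remains to select a separated set at each time. Let $h^{(1)}\gg\dots\gg h^{(p)}$ be the values of $h_k$ on $W$, and let $s_i$ be the number of classes of $S$ with $h_k=h^{(i)}$. Put
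\[
\vartheta_i(S)=\kappa\sum_{l\le i}\frac{s_l+1}{(K+3)^l},\qquad\psi_S=z\sum_{i=1}^ph^{(i)}N^{\vartheta_i(S)} .
\]
Suppose $|\xi_k|\le zh_k$, and let $S$ maximize $\psi_S-Z_S+\xi_S$ up to $O(L^3)$. Compare $S$ with the sets obtained by removing or adding one class with $h_k=h^{(i)}$. This gives $\ell_k\lesssim zN^{\vartheta_i}$ if $k\in S$, and $\ell_k\gtrsim zN^{\vartheta_i+\kappa(K+3)^{-i}}$ otherwise. Moreover
\[
0<\vartheta_i\le\vartheta_p\qquad\text{and}\qquad\vartheta_p+4\kappa'\le\vartheta_i+\kappa(K+3)^{-i}<\kappa .
\]
Hence $S$ is separated. With $\zeta_\emptyset=0$, define in the low and high settings respectively
\[
U=\min_{S\subset W}\big(Z_S-\xi_S+\zeta_S+\psi_W-\psi_S\big),\qquad V=\max_{S\subset W}\big(Z_S-\xi_S+\zeta_S+\psi_{W\setminus S}-\psi_W\big).
\]
Call an optimal $S$ \emph{active}. For $U$, an active set contains all classes of $W$ with $\ell_k\le z$, and only classes with $\ell_k\le\bar z$. For $V$, it contains only classes with $\ell_k\ge z$. Both $|U|$ and $|V-Z_W|$ are $\lesssim\bar zh(W)$.

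Take $\xi$ from Lemma~\ref{lem:noise}, with $g'=g$ in the high setting. If $S\neq\emptyset$ is active at the end of a step, then
\begin{align}
\Delta U&\ge\Big(N^{-o(1)}F(S)-N^{o(1)}\big(N^\beta+G(S)+\max_Sg_k'\big)\Big)\delta+\Delta\In_S-\Delta\Pi,\label{eq:U}\\
\Delta V&\le-N^{1-o(1)}\delta/h(W)+\Delta\In_S.\label{eq:V}
\end{align}
If $\emptyset$ is active, then $\Delta U\ge0$, respectively $V=0$.

\subsection{Low levels}
The next lemma expresses that the time spent below level $x$ is at most proportional to $x$, as for reflected Brownian motion.

\begin{lemma}\label{lem:low}
Let $J\subset J_0$ have length $s$, let $C$ be a cluster, $x_0\ll1$ and $R\ge N^\beta$. Assume:
\begin{enumerate}
\item[(a)] $F_{ki}\Lambda_i\lesssim T$ for $k\in C$ and $i\notin C$;
\item[(b)] $F(A)\ge R$ for all clusters $A\subsetneq C$;
\item[(c)] $C$ contains a loose class, or a tight cluster $A$ with $x_0h(A)(F(A)\vee R)\ll N$;
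\item[(d)] either $R=N^\beta$, or $\Pi_0\lesssim\bar zT$ for all $\bar z$.
\end{enumerate}
Then $\Lambda(C)\lesssim s/x_0+T/R$.
\end{lemma}

\begin{proof}
Suppose $\Lambda=\Lambda(C)\gg s/x_0+T/R$. By (a) and (d), for $W\subset C$,
\begin{equation}\label{eq:leak}
\Pi[J]+|U[J]|\lesssim\bar z\sum_{k\in W,\,i\in C\setminus W}F_{ki}\Lambda_i+\bar zT+P_0,\qquad\text{where }P_0\ll N^\beta\Lambda .
\end{equation}
Let $\mathsf t_k(x)$ be the time in $J$ during which $\ell_k\le x$. Then $\Lambda_k\approx\sup_x\mathsf t_k(x)/x$. Call $k\in C$ \emph{heavy} if $\Lambda_k\approx\Lambda$. For a cluster $A\subset C$ with a heavy class, let $x_A=N^\alpha$, where $\alpha$ is the supremum of the exponents of levels $x$ such that $\mathsf t_k(x)\approx x\Lambda$ for some $k\in A$. Note that $x_A\lesssim s/\Lambda\ll x_0$.

Call a cluster \emph{anchored at $x$} if it contains a loose class or a cluster free at level $x$. By (c), $C$ is anchored at $x_C$. Choose a minimal cluster $A\subset C$ that has a heavy class and is anchored at $x=x_A$. Let $k\in A$ attain the supremum, and put $z=xN^\kappa$. Then $xh_k\ge1$ and $\mathsf t_k(z)\gtrsim x\Lambda$. Call the maximal proper subclusters of $A$ its children.

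\emph{Case 1: some child is anchored at $x$.} By minimality, such children contain no heavy class. Let $W\ni k$ be the union of the other children. All children have the same value $F_1$ of $F$, with $F_1\gg F(A)$ and $F_1\ge R$. Also $F(S)\ge F_1$ for nonempty $S\subset W$. By \eqref{eq:tied}, inequality \eqref{eq:U} applies with $g'=0$, and gives
\[
F_1x\Lambda\lesssim F_1\mathsf t_k(z)\lesssim\bar z\big(F_1\Lambda(A\setminus W)+F(A)\Lambda+T\big)+P_0 .
\]
The bracket is $\ll F_1\Lambda$. Also $P_0\ll xF_1\Lambda$, since $xF_1\gtrsim N/T$ by \eqref{eq:tied}. These gaps do not depend on $\kappa$, and a small $\kappa$ gives a contradiction.

\emph{Case 2: $A$ is free at level $x$, and no proper subcluster is.} Put $h=h(A)$ and $\mathcal L=N\Lambda/h$. By Lemma~\ref{lem:w}(ii), (b) and (c),
\[
xh\,(F(A)\vee G(A)\vee R)\ll N .
\]
Proper subsets of $A$ satisfy \eqref{eq:tied}. Take $W=A$. The set $A$ is active for a time at most $\bar z\Lambda$. By \eqref{eq:leak}, there is $\eta>0$, independent of $\kappa$, such that $xN^{3\eta}\ll1$ and, whenever $\bar z\le xN^{3\eta}$,
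\begin{equation}\label{eq:small}
\Pi[J]+\bar zT+(F(A)+G(A))\bar z\Lambda\ll N^{-3\eta}\mathcal L .
\end{equation}
By definition of $x_A$, there is $\eta'>0$ such that
\begin{equation}\label{eq:gap}
\mathsf t_j(x')\le N^{-\eta'}x'\Lambda\qquad\text{for }j\in A\text{ and }x'\ge xN^{\eta/2}.
\end{equation}
Take $\kappa<(\eta\wedge\eta')/4$.

First apply \eqref{eq:U} with $g'=N/(xh)$. For proper $S$ the drift is $\gtrsim g'$, and for $S=A$ it is at least $-N^{o(1)}g'$. Let $E$ be the set of times when $A$ is active. Since $g'\mathsf t_k(z)\gtrsim\mathcal L$, \eqref{eq:small} gives $|E|\gtrsim x\Lambda$. On $E$, $Z_A\lesssim xhN^{2\kappa}$.

Next choose $o\in A$ with $h_o=h$. Apply Lemma~\ref{lem:noise} to $A\setminus\{o\}$, with the same $z$ and $g'=0$, and define $\xi_o$ by $\xi_A=0$. Form $U$ with this $\xi$, but with $Z$, $\zeta$ and $\psi$ built for the higher level $xN^{2\eta}$. For proper $S\ni o$ one has $B_S-\xi_S=B_A-(B_{A\setminus S}-\xi_{A\setminus S})$ and $F(A\setminus S)=F(S)$. So Lemma~\ref{lem:Z} gives
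\[
\Delta U\ge\Delta B_A-\Delta\Pi'\qquad\text{whenever the active set contains }o,
\]
where $\Pi'$ is nondecreasing and $\Pi'[J]\ll N^{-3\eta}\mathcal L$. In that case also $U\ge Z_o-O(zh)$. If the active set does not contain $o$, then $U\gtrsim xhN^{2\eta}$. On $E$, $U\le xhN^{2\kappa+o(1)}$.

Cut $J$ into blocks of length $\sigma=(xhN^\eta)^2/N$. Discard the first block. Discard also each block such that $\Pi'$ increases by more than $xh$ over it and its predecessor. As $xh\le\bar zT\ll N^{-3\eta}\mathcal L$, the discarded length is $\lesssim\sigma N^{-3\eta}\mathcal L/(xh)\ll x\Lambda$.

Let $t\in E$ lie in a remaining block, and go backward through this block and its predecessor. As long as $o$ stays in the active set,
\[
U(t')\le U(t)-B_A[t',t]+xh\le xhN^{\eta+o(1)}
\]
by (T1), and this bound keeps $o$ in the active set. There are two consequences. First, $\ell_o\lesssim xN^\eta$ throughout the preceding block. Second, $B_A[t',t]\le xhN^{2\kappa+o(1)}$ for all these $t'$. By (T5), $E$ thus occupies a proportion $\lesssim N^{2\kappa-\eta}$ of each remaining block. Therefore
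\[
\mathsf t_o\big(xN^{\eta+o(1)}\big)\gtrsim N^{\eta-2\kappa}x\Lambda ,
\]
which contradicts \eqref{eq:gap}.
\end{proof}

Apply the lemma on $J_0$ to the clusters of scale $\beta$, with $R=N^\beta$ and $x_0=N^{-\eta}$. Condition (c) holds by Lemma~\ref{lem:w}(ii). Letting $\eta\to0$ gives
\begin{equation}\label{eq:Lam}
\int_{J_0}1/\ell_k\lesssim\tau\qquad\text{for every }k.
\end{equation}

\subsection{High levels}
A high level can only be produced by a burst of irregular sojourns.

\begin{lemma}\label{lem:high}
Let $t\in J_0$ and $\ell_k(t)\gg\ell\gg1$. Then either $t-t_0\lesssim\tau/\ell$, or there are $h$ and $s$ with
\[
h_k\le h\ll T,\qquad\ell h^2/N\le s\lesssim\tau/\ell,\qquad t-s\ge t_0,
\]
such that $\gtrsim\sqrt{\ell Ns}$ irregular sojourns begin in $[t-s,t]$, each being filled by a class $j$ with $h_j\le h$, and beginning when $\ell_j\ge\ell$.
\end{lemma}

\begin{proof}
Put $s(h)=\ell h^2/N$. Among the $h_j$ of tight classes, take the largest value $h$ such that $H_i(t')\gg\ell h$ for some $i$ with $h_i\le h$ and some $t'\in[t-s(h),t]\cap J_0$. Then $h\ge h_k$ and $\ell h\ll T$. Let $W=\{j:h_j\le h\}$. Let $h'\gg h$ be the minimum of $T/\ell$ and of the $h_j$, $j\notin W$. As $s(h')\lesssim\tau/\ell$, we may assume $t-s(h')\ge t_0$. By maximality, on $[t-s(h'),t]$ one has $\ell_j\lesssim\ell$ outside $W$, and $H_j\lesssim\ell h'$ on $W$.

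Use the high setting with $z=\ell N^\kappa$ and $\kappa$ small. Then $V(t')\gg\ell h$. Suppose $V$ has a last zero $t''$ in $[t-s(h'),t']$. By \eqref{eq:V}, the number of sojourns of the required kind is $\gtrsim\ell h+(t'-t'')N/h$. With $s=(t-t'')\vee s(h)$, this is $\gtrsim\ell h+sN/h\ge\sqrt{\ell Ns}$. If there is no such zero, take $s=s(h')$. The initial value of $V$ is $\lesssim\ell h'\ll sN/h$, so the number is $\gtrsim sN/h\ge\sqrt{\ell Ns}$.
\end{proof}

By Vitali's covering lemma, the times when $\max_k\ell_k\ge\ell^2$ are covered by intervals of lengths $s_i$ with $\sum\sqrt{\ell Ns_i}\lesssim T$. Their measure is thus $\lesssim\tau/\ell$. Together with \eqref{eq:Lam}, for every $\eta>0$,
\begin{equation}\label{eq:most}
N^{-\eta}\le\ell_k\le N^\eta\quad\text{for all $k$, outside a subset of $J_0$ of measure}\ll\tau .
\end{equation}

\subsection{Flux along small edges}
A first consequence is that
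\begin{equation}\label{eq:Q}
Q_{uj}\le N^\beta\quad\text{on every small edge.}
\end{equation}
For frozen $u$, the arrival rate is $\approx Q_{uj}$, and (H) applies. For unfrozen $u$ with no big edge, it holds by definition. Otherwise, take the big edge $(u,k)$ and the small edge $(u,j)$ with the largest $Q$. By (T4a), \eqref{eq:most} and (H), $(Q_{uk}\wedge Q_{uj})\tau\lesssim T$, whereas $Q_{uk}\gg N^\beta$.

By \eqref{eq:Lam} and \eqref{eq:Q}, $\Pi_0\lesssim\bar zT$. So condition (d) of Lemma~\ref{lem:low} now always holds.

\begin{lemma}\label{lem:flux}
Let $u$ be unfrozen with $\tilde r_u+w(u)\ge\beta$, let $(u,j)$ be small, and let $\ell\ge1$. Let $J\subset J_0$ have length $s$. The number of sojourns in $u$ that are opened by a departure during $J$, last at most $\ell N^{-w(u)}$ and are filled by $j$ is
\[
\lesssim1+Q_{uj}\ell\Lambda_j,\qquad\text{and also}\qquad\lesssim1+\sqrt{Q_{uj}T\ell s}+N^\beta s .
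\]
\end{lemma}

\begin{proof}
The opening rate is $\lesssim N^{\tilde r_u+w(u)}$, so the first bound is (T4c). The second expresses that this flux raises $\ell_j$, and so limits itself. The number is always $\lesssim T\wedge Ns$. So we may assume that $x=\sqrt{Q_{uj}\ell s/T}\ll1$ and $R=xT/s\ll N$. The square root in the statement equals $xT=Q_{uj}\ell s/x$. If $\Lambda_j\lesssim s/x$, the first bound suffices. By \eqref{eq:Lam}, this is the case if $R\lesssim N^\beta$. So assume $R\gg N^\beta$.

Start from the cluster $C$ of scale $\beta$ containing $j$. It satisfies (a) of Lemma~\ref{lem:low}. Suppose it satisfies (c) for $x$ and $R$. Let $R'$ be the minimum of $R$ and of the values of $F$ on its children. The lemma gives $\Lambda(C)\lesssim T/R'$. If $R'=R$, we are done. Otherwise the child containing $j$ satisfies (a), and we repeat the argument with that child.

There remains the case of a tight cluster $C\ni j$ satisfying (a), in which every cluster $A$ has $xh(A)(F(A)\vee R)\gtrsim N$. By Lemma~\ref{lem:w}(ii), $G(A)\ge F(A)$ then implies $G(A)\ll R$. Apply \eqref{eq:U} with $W=C$, $z=xN^\kappa$ and $g'=R$. The sojourns considered are irregular, so those beginning when $\ell_j\le x$ number $\lesssim\bar zT+Rs\lesssim xTN^{2\kappa}$. The others number $\lesssim1+Q_{uj}\ell s/x$ by (T4c). Let $\kappa\to0$.
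\end{proof}

\section{Energy dissipation}\label{sec:energy}

\subsection{Energy of a node}
Assume (H), now also allowing $\beta=1$. In that case all edges are small, $\tilde r=r$, and \eqref{eq:Q} is immediate.

Give a node in state $n$ the \emph{height} $\tilde r_n$ if its sojourn was opened by a departure after $t_0$, and the height $r_n$ otherwise. Its \emph{energy} is its height minus $w\cdot n$. If $\E$ is the total energy, then
\begin{equation}\label{eq:PhiE}
\Phi[J_0]=\E[J_0]+\sum_k(\gamma_k-w_k)G_k[J_0]+O(X_\circ(t_1)).
\end{equation}
A departure is \emph{exceptional} if the height before it is less than $\beta$. A class $j$ arrival along a small edge is exceptional if the height before it is less than $\beta-w_j$. By (B2) and \eqref{eq:Q}, no other jump increases the energy. A non-exceptional arrival into a state with $r_n<\beta$ lowers it by at least a fixed amount.

\begin{prop}\label{prop:exc}
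For some $\eta>0$, the number of exceptional jumps in $J_0$ is $O(N^{-\eta}T+L)$. The same bound holds for $I_k[J_0]$ if $w_k<\gamma_k$. Moreover,
\begin{equation}\label{eq:rare}
\int_{J_0}X_u\ll T\tau\qquad\text{if }\tilde r_u<r_u .
\end{equation}
\end{prop}

\begin{proof}
If $\tilde r_u<r_u$, then $u$ is unfrozen and $\tilde r_u+w(u)\ge\beta$. There are $\lesssim N^{\tilde r_u+w(u)}\tau$ sojourns in $u$. While all levels are at most $N^\eta$, they are filled at rate $\gtrsim N^{w(u)-\eta}X_u$. At other times use $X_u\lesssim T$ and \eqref{eq:most}. This proves \eqref{eq:rare}.

An exceptional departure occurs from a state with $r_n<\beta$ or $\tilde r_n<r_n$. These are bounded by (T2) and \eqref{eq:rare}, since $T\le N^\beta$. An exceptional arrival from height $r_u$ has $w_j<\beta$, so $j$ is loose. Such arrivals have rate $\lesssim N^{r_u+w_j}\ll N^\beta$.

Consider the arrivals from height $\tilde r_u<r_u$, along an edge with $Q_{uj}\le N^{\beta-\eta}$. By Lemma~\ref{lem:flux} and \eqref{eq:Lam}, sojourns shorter than $N^{\eta/2-w(u)}$ contribute $\ll T$. Next take a dyadic $\ell\ge N^{\eta/2}$, and the sojourns with duration in $[\ell/2,\ell]N^{-w(u)}$. Let $k\in\A(u)$ have $w_k=w(u)$. By (T2), each of them contains a time when $\ell_k\gtrsim\ell$. Apply Lemma~\ref{lem:high} at level $\ell N^{-\eta/8}$, and stretch the interval obtained backward by a factor $N^{\eta/8}$. It then contains the beginning of the sojourn. By Vitali's lemma, all these beginnings are covered by intervals of lengths $s_i\gtrsim\ell/N$ with
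\[
\sum_i\sqrt{\ell Ns_i}\lesssim N^{\eta/8}T .
\]
Sum the second bound of Lemma~\ref{lem:flux} over these intervals. Its three terms give at most $N^{\eta/8}T/\ell$, $N^{-3\eta/8}T$ and $N^{\eta/4}T/\ell$, up to $N^{o(1)}$. Each is $\ll T$, and there are $O(\log N)$ values of $\ell$.

Finally, loose classes are never rejected. Let $k$ be tight with $w_k<\gamma_k$, so that $\beta<1$. Let $W$ be the set of tight classes in its cluster of scale $\beta$. By Lemma~\ref{lem:w}(iii), \eqref{eq:U} applies with $z=N^{-2\kappa}$ and $g'=0$, and its drift is positive. Therefore $I_k[J_0]\lesssim\bar zT\ll T$.
\end{proof}

\subsection{No fast increase}
Consider intervals $J\subset J^*$ throughout which $G_k^+\approx N^{q_k}$ for all $k$, and call them \emph{steady}. By (T1), an interval of length at most $1$ splits into $O(\log N)$ steady ones: cut it whenever the running maximum of some $G_k^+$ doubles.

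Given a frame on a steady $J$ and $\beta>1/2$, let $\chi_\beta$ be the minimum of the variables with exponent $\beta$, if $\beta$ is critical and such variables exist. Otherwise let $\chi_\beta=0$. Put $\Theta_{1/2}[J]=\Phi[J]$, and for $\beta>1/2$
\[
\Theta_\beta[J]=\Phi[J]+\epsilon\Big(\#\{\text{arrivals in $J$ into states with }r_n<\beta\}+\int_J\chi_\beta\Big).
\]
Here $\epsilon$ is any sequence with $\epsilon\to0$ and $\epsilon\approx1$. A \emph{violation of rate $\beta$} consists of a steady $J$, a frame of resolution $\alpha>1-\beta$ and an $\epsilon$, such that $\Theta_\beta[J]$ is positive and $\gtrsim N^\alpha+N^\beta|J|$.

\begin{lemma}\label{lem:abc}
Let $J$ be steady, with a frame of resolution $1-\beta$. Assume $|J|\lesssim N^{1-2\beta}$ and $\Theta_\beta[J]\ge-N^{1-\beta+o(1)}$. Then this frame gives a violation of rate larger than $\beta$ in each of the following cases:
\begin{enumerate}
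\item[(a)] $|J|\ll N^{1-2\beta}$ and $\Theta_\beta[J]\ge N^{1-\beta-o(1)}$;
\item[(b)] the number of arrivals along small edges is $\gg N^{1-\beta}$;
\item[(c)] $|J|\approx N^{1-2\beta}$ and there is no $\beta$-balanced vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Double $\epsilon$, and note that $\int_J\chi_\beta\lesssim N^\beta|J|$. As the new rate, take $\langle N^{1-\beta}/|J|\rangle$ in case (a). In case (b), take the exponent of that number of arrivals divided by $|J|$. Both are at most $1$, since $J$ contains $O(N|J|)$ steps. In case (c), take $\beta_0$ from Lemma~\ref{lem:bal}.
\end{proof}

\begin{prop}\label{prop:noviol}
There is no violation.
\end{prop}

\begin{proof}
Call \emph{witness of rate $\beta>1/2$} a steady $J=[t_0,t_1]$, with a frame of resolution exactly $1-\beta$ and an $\epsilon$, such that
\[
|J|\lesssim N^{1-2\beta},\qquad\Theta_\beta[J]\ge N^{1-\beta-o(1)},\qquad L^3\big(1+\sqrt{N|J|}\big)+X_\circ(t_1)=o(\Theta_\beta[J]).
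\]

\emph{A violation contains a witness of the same rate.} Choose $R\approx N^\beta$ with $R|J|\le\Theta_\beta[J]/2$. Apply the procedure of Section~\ref{sub:descent} on $J$ to $\Theta_\beta-Rt$, from scale $\alpha$ down to $1-\beta$, with step (1) only. The argument of Proposition~\ref{prop:J} applies. It gives a frame of resolution $1-\beta$, extending the old one, at all times of final deficit $\lesssim N^{1-\beta}$, and the left end of $J$ is not such a time. Let $t_1$ be a maximum point, and $m=L^8(1+X_\circ(t_1)+N/R)$. Go backward until the deficit reaches $m$, or a time $m/R$ has elapsed. On this interval $\Theta_\beta$ increases by at least $m$, and passing to the new frame does not decrease $\chi_\beta$. This is a witness.

\emph{There is an extremal witness.} Among the witnesses inside a given steady interval, take one with as many frozen states as possible. Let $\beta$ be the supremum of the rates of those with the same frozen states and exponents. This supremum is attained. Indeed, let $\beta_i<\beta$ be rates increasing to $\beta$. For $i$ large, $\chi_{\beta_i}=0$, and the arrivals counted are the same as for $\beta$. Lowering the unfrozen slopes to $1-\beta$ decreases $\Phi[J]$ by at most $X_\circ(t_1)$. Letting $i$ tend to infinity slowly enough with $N$ gives a witness of rate $\beta$.

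By extremality and Lemma~\ref{lem:abc}, this witness $J_0$ satisfies (H).

\emph{Contradiction.} Use \eqref{eq:G} and \eqref{eq:PhiE}. If $w_k>\gamma_k$, then $q_k<\beta$ by Proposition~\ref{prop:J}(ii), so $\int G_k^+\ll T$. If $w_k<\gamma_k$, Proposition~\ref{prop:exc} bounds $I_k$. Also $L\sqrt N\tau\ll T$. Hence
\[
\Phi[J_0]\le-c\,\#\{\text{jumps lowering the energy}\}-c\sum_{k:\,w_k<\gamma_k}\int_{J_0}G_k^++o(\Theta_\beta[J_0]).
\]
The arrivals counted in $\Theta_\beta$ are exceptional or lower the energy. If $\chi_\beta\ne0$, then $w$ is not strictly balanced. So either $w_k<\gamma_k$ for some $k$ with $q_k=\beta$, or $\tilde r_u+w_k<\beta=r_{u+f_k}$ on some edge, by \eqref{eq:Q}. In the second case, the departures along that edge lower the energy, and they number at least $c\int\chi_\beta-L$. As $\epsilon\to0$, in all cases $\Theta_\beta[J_0]\le o(\Theta_\beta[J_0])$, which is absurd.
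\end{proof}

\section{Slow time scales, passages between wells}\label{sec:slow}

\subsection{Rare passages}
Fix $w\in[0,1]^K$. A state $n$ is a \emph{well} if $w(n)=0$; in particular, maximal states are wells. A \emph{passage} is the part of the path of a node between two successive sojourns in wells. Divide the wells of one node type into two nonempty sets $\mathcal P$ and $\mathcal P'$. A passage from either set to the other is a \emph{crossing}. Give each edge the value $w\cdot n$, where $n$ is its top. Let $v$ be the maximum, over paths from $\mathcal P$ to $\mathcal P'$, of the smallest value of an edge.

Let $\kappa\in(0,1/4)$ be smaller than all positive $w_k$. Put $R=2\lceil(D+9)/\kappa\rceil+D$ and $\eta=\kappa/(3R)$. Cut time into blocks of length $\sigma=N^{-\kappa}$. A block is \emph{regular} if at most $\sqrt N$ crossings are completed in it, and if on this block, for all $k$,
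\[
a_k\ge N^{w_k-\eta},\qquad\int a_k\le N^{w_k+\eta},\qquad a_k\le N^\eta\ \text{ if }w_k=0 .
\]
The following lemma concerns the random chain.

\begin{lemma}\label{lem:pass}
There are a constant $c_1>0$, depending only on the model, and a well $n^*\in\mathcal P$ with $w\cdot n^*\ge v$, such that the following holds with probability at least $1-N^{-3}$, for $N$ large. Let $J\subset[L,2N^{D+2}]$ be any union of consecutive regular blocks, followed by a regular block. Write $\hat X_n=1+\max_JX_n$. The number of passages from $\mathcal P$ to $\mathcal P'$ beginning in $J$ is at most
\[
\sum_{n\in\mathcal P}N^{v-w\cdot n+c_1\kappa}\Big(\int_JX_n+\hat X_n\Big)+O(L\sqrt N).
\]
The number of those contained in $J$ is at least
\[
N^{v-w\cdot n^*-c_1\kappa}\Big(\int_JX_{n^*}-L^2\hat X_{n^*}\Big)-O(L\sqrt N).
\]
\end{lemma}

\begin{proof}
\emph{Removing a node.} Tag a node, and delete the steps at which it jumps. Compare the remaining steps with the chain $\mathbb P'$ formed by the other $N-1$ nodes alone, with the same $\delta$ and the same arrival rates. Put $a_k'=\lambda_kN/(H_k'+1)$, where $H_k'$ counts the other nodes only. This is within a factor $2$ of $a_k$.

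A tagged arrival has probability $a_k'\delta$, and a tagged departure has probability of order $\delta$. While the tagged node is in $u$, the probability of any other step is its $\mathbb P'$-probability times a factor in
\begin{equation}\label{eq:dens}
\big[\exp\big(-O(\delta)(1+a'_{\A(u)})\big),\ 1\big].
\end{equation}
Indeed, the factor is $H_k'/(H_k'+1)$ for an arrival of class $k\in\A(u)$, and $1$ for other jumps. The probability of staying put, which is at least $1/2$, is reduced by $O(\delta)+\sum_{k\in\A(u),\,H_k'=0}\lambda_kN\delta$.

\emph{Upper bound.} With probability $1-N^{-4}$, no node makes more than $R$ jumps in two consecutive blocks, by a union bound on its departures. By (T2), in regular blocks a sojourn in $u$ lasts at most $N^{2\eta-w(u)}$.

An \emph{occasion} occurs when a node enters a well $n\in\mathcal P$, or is found there at the start of a block. It \emph{succeeds} if the next passage begins in the same block, leads to $\mathcal P'$ and obeys the two bounds just given, and if $\int a_k\le2N^{w_k+\eta}$ from the occasion to the end of the passage. Such a passage uses an edge of value at most $v$. Stop it at that jump, and fix its sequence of states.

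Use the upper bound in \eqref{eq:dens}, fix the path of the other nodes, and sum over the jump times from the first to the last. A class $k$ arrival gives a factor $O(N^{w_k+\eta})$. A class $k$ departure other than the last jump occurs within $N^{2\eta-w_k}$ of the next jump, so it gives $O(N^{2\eta-w_k})$. A final departure gives $O(1)$. The product telescopes. Hence an occasion succeeds with conditional probability at most $p_n=1\wedge N^{v-w\cdot n+\kappa}$.

For each block, cap at $2\sqrt N$ both the number of successes and the sum of the $p_n$ over its occasions. Given the past of the block, the mean of the first is at most three times the mean of the second, as is seen by stopping when the sum reaches the cap. Apply $(*)$ twice, separately to even and odd blocks. In $J$ the cap on successes has no effect, so their number is $O(\sum p_n+L\sqrt N)$, summed over occasions. The exits from $n$ number $O(N^\eta\int_JX_n+L)$. So there are $O(\sigma^{-1}\int_JX_n+L\hat X_n)$ occasions at $n$, and the upper bound follows.

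\emph{Lower bound.} From each state, repeatedly add an available class with largest $w_k$, with a fixed rule for ties, until a well is reached. A path that attains $v$ has consecutive states $u,u'$ which lead in this way to some $n^*\in\mathcal P$ and to $\mathcal P'$. Then $w\cdot n^*\ge v$. Consider the passage that descends from $n^*$ to $u$ by the reverse route, jumps to $u'$, and ascends. Multiply the $N^{-w(n)}$ over its intermediate states $n$, and the $N^{w_k}$ over its arrivals. The result is at least $N^{v-w\cdot n^*}$.

Suppose a block is regular with conditional probability at least $1/2$, and tag a node that starts it in $n^*$. The probability that the block is regular and this node moves is $o(1)$. By \eqref{eq:dens}, the other nodes satisfy the regularity conditions, up to factors $2$ in the rates, with $\mathbb P'$-probability at least $1/4$. Fix such a path for them.

Insert the chosen passage. Let it start anywhere in the first half of the block, and let the other nodes run for any duration in $[0,N^{-w(n)-2\kappa}]$ at each intermediate state $n$. Averaged over the starting time, the total exponent in \eqref{eq:dens} is $O(1)$. So it is $O(1)$ for at least half of the choices. Summing over these, the tagged node crosses, with at most $\sqrt N$ other crossings in the block, with probability at least $2N^{v-w\cdot n^*-c_1\kappa}$.

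Apply $(*)$ to the number of passages from $\mathcal P$ to $\mathcal P'$ within each block, capped at $\sqrt N+1$. Except with negligible probability, a run of regular blocks contains at most $L$ blocks whose conditional probability of regularity was below $1/2$. Finally, by the bound on exits, the sum of $X_{n^*}$ over the starts of the blocks is at least $\int_JX_{n^*}-O(L\hat X_{n^*})$. The lower bound follows.
\end{proof}

The events announced in Section~\ref{sec:typ} are those of this lemma, for rational $w$ and $\kappa$. Any $w$ can be approximated by a rational vector with the same zeros. So, after increasing $c_1$, the conclusion holds on the chosen paths for any $w$, provided the regularity conditions hold with $o(1)$ in place of $\eta$.

\subsection{Regularity of the interval $J^*$}
Return to the chosen paths and to the frame of Proposition~\ref{prop:J}, with $\beta=1/2$ and $T=\sqrt N$. On subintervals $J$ of length $\lesssim1$, $|\Phi[J]|\lesssim\sqrt N$. Apply Lemma~\ref{lem:abc} and Proposition~\ref{prop:noviol} to steady pieces. By (a), $|J^*|\gtrsim1$. By (b), arrivals along small edges number $\lesssim\sqrt N$ in each subinterval of length $\approx1$. By (c), some piece has a balanced vector, so there is no conflict.

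The vector $\gamma=\Gamma(1/2)$ dominates that balanced vector and solves \eqref{eq:con}. It therefore agrees with it on loose classes, and is itself balanced. Thus \emph{every subinterval of length $\approx1$ satisfies \textup{(H)} with $w=\gamma$}.

Define heights from time $t_0^*$ on. Sojourns with height $\tilde r_u<r_u$ last $\ll1$. So Proposition~\ref{prop:exc} shows that each subinterval of length $\lesssim1$ contains $\ll\sqrt N$ exceptional jumps. As in \eqref{eq:PhiE}, the inequality $\Theta[J^*]\ge\mm$ gives
\begin{equation}\label{eq:goal}
\E[J^*]+N^{1/2-D}\int_{J^*}\mathbf 1_\B\ \ge\ \mm/2\ \ge\ L^4\sqrt N/2 .
\end{equation}
In particular $|J^*|\gg1$.

\begin{lemma}\label{lem:point}
All levels are $\lesssim1$ throughout $[t_0^*+1,\,t_1^*-N^{-1/4}]$.
\end{lemma}

\begin{proof}
Suppose that $u$ has a big edge, and that $w(u')>1/2$, where $u'=u+f_i$. Then $(u,i)$ is small, and we claim that $Q_{ui}\ll\sqrt N$. Otherwise, by (T4a) and \eqref{eq:most}, each unit interval contains $\gtrsim\sqrt N$ arrivals along $(u,i)$. Each gives the node the height $1/2>\tilde r_{u'}$. Its next jump lowers the energy, unless it is a departure or an arrival with $w_j=0$. By \eqref{eq:rare}, jumps of these two kinds from $u'$ number $\ll\sqrt N$. Thus $\E[J^*]\le-N^{1/2-o(1)}|J^*|$, contradicting \eqref{eq:goal}. So $Q_{ui}\le N^{1/2-\eta}$ on all such edges, for some $\eta>0$.

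Assume that all levels are $\lesssim\ell'$ on $[t',t'']\subset J^*$, with $\ell'\gg1$. Put $\ell=\ell'N^{-\eta/4}\vee\ell'^{2/3}$. We show that all levels are $\lesssim\ell$ on $[t'+1/\log N,\,t''-N^{-1/3}]$. Iterating from $\ell'=\sqrt N$ then proves the lemma.

If this fails at time $t$, Lemma~\ref{lem:high} gives $h\ll\sqrt N$, a length $s$ with $\ell h^2/N\le s\lesssim1/\ell$, and $\gtrsim\sqrt{\ell Ns}$ irregular sojourns. They last $\lesssim N^{-1/2}$, so they end before $t''$. Put $s'=s\ell'/\ell$. Since $\ell'\ll\ell^2$, one has $1+\sqrt Ns'\ll\sqrt{\ell Ns}$. There are three kinds of such sojourns.

Those opened by a departure along a small edge number $\lesssim1+\sqrt Ns$. Those opened along a big edge and filled along a small one last $\lesssim\ell'N^{-w(u)}$, and begin when $\ell_j\ge\ell$. By (T4c) and \eqref{eq:Q}, they number $\lesssim1+\sqrt Ns'$.

For a sojourn that begins with an arrival, go back through at most $D$ consecutive arrivals, to a sojourn in a state $u$ opened by a departure and filled by some $i$. The class $j$ is available all along. So this takes time $\lesssim\ell'h/N\le s'$, and $w(u+f_i)>1/2$. If $u$ has no big edge, the number of cases is $\lesssim1+\sqrt Ns'$. Otherwise, Lemma~\ref{lem:flux} bounds it, up to $N^{o(1)}$, by
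\[
1+N^{-\eta/2}\sqrt{\ell'Ns'}+\sqrt Ns'\ll\sqrt{\ell Ns}.
\]
The three kinds together are too few, which is a contradiction.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:time}}
For each well $n$, define the fixed number $e_n$ by
\[
\int_{J^*}X_n+\sqrt N\approx|J^*|\,N^{e_n+w\cdot n}.
\]
A node in $n$ has energy $e_n$ if $n$ is frozen, and energy at least $e_n$ otherwise. Choose a rational $\kappa$ as in Lemma~\ref{lem:pass}, with $3c_1\kappa$ smaller than $1$ and than all nonzero $|e_n-e_{n'}|$. Let $J'$ be the union of the blocks contained in $[t_0^*+2,\,t_1^*-2\sigma]$. Replacing $J^*$ by $J'$ does not change the $e_n$.

By Lemma~\ref{lem:point} and (T2), in and around $J'$ a sojourn in a state $u$ that is not a well lasts $\lesssim N^{-w(u)}$, and a passage lasts $\ll\sigma$. Each block of $J'$, and each adjacent block, contains $\lesssim\sqrt{N\sigma}\ll\sqrt N$ jumps along small edges. Indeed, departures, and arrivals at frozen states or at wells, occur along these edges at rate $\lesssim\sqrt N$. Lemma~\ref{lem:flux} bounds the other arrivals that follow a departure. Each remaining one follows a previous arrival along a small edge within time $\ll\sigma$, and a node has at most $D$ consecutive arrivals.

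A node that leaves a well, and uses only big edges, comes from a frozen well and keeps its energy. Thus a passage that changes $e$ uses a small edge. Let $\Psi$ be the sum, over the nodes, of the value of $e$ at the last well visited. At each end of $J'$, all but $\ll\sqrt N$ of the nodes outside wells have this value as their energy. Nodes leave unfrozen wells at total rate $\lesssim\sqrt N$. So at the right end of $J'$ these wells contain at most $X_\circ(t_1^*)+o(\sqrt N)$ nodes. Using Proposition~\ref{prop:exc} on $J^*\setminus J'$, we obtain
\begin{equation}\label{eq:Psi}
\E[J^*]\le\Psi[J']+o(\mm).
\end{equation}

Now take a node type, and two consecutive values $e^-<e^+$ of $e$ on its wells. Divide these wells into $\{e\le e^-\}$ and $\{e\ge e^+\}$. For this division, the blocks of $J'$ and the next one are regular, by Lemma~\ref{lem:point}, \eqref{eq:Lam} and the count above. Apply Lemma~\ref{lem:pass} in both directions; the number $v\ge0$ is the same for both. Up to $O(L\sqrt N)$, there are at most $|J^*|N^{v+e^-+c_1\kappa+o(1)}$ upward crossings, and at least $|J^*|N^{v+e^+-c_1\kappa-o(1)}$ downward ones. The increment $\Psi[J']$ is the sum, over all such divisions, of $e^+-e^-$ times the net number of upward crossings. Hence
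\begin{equation}\label{eq:fin}
\Psi[J']\le O(L\sqrt N)-|J^*|\sum_{\text{divisions}}N^{e^+-c_1\kappa-o(1)} .
\end{equation}

Each type has a state $n$ with $r_n=1$. By (B1) this state is a well, and $e_n=1-w\cdot n\ge1-D$. Suppose that $e$ is not constant on the wells of some type. The sum in \eqref{eq:fin} is then $\gg N^{1/2-D}$, and \eqref{eq:Psi} contradicts \eqref{eq:goal}.

So $e$ is constant on the wells of each type. Every well has $e_n+w\cdot n\le1$, and every state lies below a well. Hence the states with $r_n=1$ maximize $w\cdot n$ within their type. The other states contain $o(N)$ nodes. Thus, throughout $J^*$,
\begin{equation}\label{eq:dual}
w\cdot\bar n(Y^N)=\max_{m\in\C}w\cdot m+o(1).
\end{equation}
If $w_k=\gamma_k<1$, then $\bar n_k(Y^N)=\rho_k+o(1)$ by Proposition~\ref{prop:J}(ii). Therefore, for every $m\in\C$ with $m\le\rho$,
\[
|m|\le w\cdot m+\sum_k(1-w_k)\rho_k\le|\bar n(Y^N)|+o(1).
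\]
If $\rho$ is interior to $\C$, then \eqref{eq:dual} and $\bar n(Y^N)\le\rho+o(1)$ force $w=0$. Every state is then a well with $e_n=1$, so that it is frozen and $X_n\approx N$.

In all cases the path avoids $\B$ throughout $J^*$. By \eqref{eq:Psi} and \eqref{eq:fin}, the left side of \eqref{eq:goal} is then at most $o(\mm)$. This last contradiction proves Theorem~\ref{thm:time}. \qed

\end{document}
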